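# Edges, corners and phantom latents in generative models of images

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two generative models trained on disjoint sets of images agree on a principal direction, have they found a latent factor of the data? Maillard and Goldt proposed to test this with the overlap $Q^\star$ between the leading eigenvectors of Fourier-space correlation matrices. On images of width $w$, they saw it rise once the number of samples $n$ is of order $w$. Here, we ask what $Q^\star$ does when there is no latent, and we answer the question for patches of a stationary field with power spectrum $|\omega|^{-a}$. We find that the border of the patch alone creates outliers of size $w^{\chi(a)}$, and we compute the exponent and the prefactors exactly. These phantom latents come from the edges for $1<a\le2$ and from the four corners for $2<a<4$. They make $Q^\star$ rise at $n\asymp w$ precisely when $a=2$, the exponent of natural images, and they vanish under phase randomisation. If a true latent is planted, $Q^\star$ can tend to one at sample sizes where no algorithm can recover it. Finally, we show that the cosine basis repairs the test: $Q^\star$ then equals the optimal squared overlap with a strong latent, and the sharp transition of the spiked model reappears.

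## 1 Introduction

A generative model cannot be checked against labels, but it can be checked against a second model. Kadkhodaie et al. [1] found that diffusion models trained on disjoint data sets map the same noise to nearly the same image, an effect that Wang et al. [2] analysed for linear denoisers. Maillard and Goldt [3] (MG) showed that this convergence reflects the bulk of the covariance spectrum. The principal latents are learnt separately, in a Baik–Ben Arous–Péché (BBP) transition [4, 5]. To observe that transition on images, they introduced the *rotated subspace overlap* $Q^\star$, which compares the top eigenvectors of the correlation matrices of Fourier coefficients in two data sets.

MG report three observations on real images. The correlation matrix has a few outliers, which line up across widths $w$ when divided by $w$. The overlap $Q^\star$ rises as a function of $n/w$. And the rise disappears when the Fourier phases are randomised. They interpret these findings as latent recovery. However, a spike of fixed strength is recovered at $n\asymp w^2$, the number of pixels. Why should the *side length* of the image set the scale? Which feature of an image does the leading eigenvector measure? And what would the experiment show if there were nothing to recover?

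The border of the image is a natural suspect. Edge effects bias spatial periodograms [6, 7] and correlate different wavenumbers [8]. Moisan [9] traced the cross seen in image spectra to the jumps between opposite edges. In one dimension, Corbae, Ouliaris and Phillips [10] showed that all Fourier coefficients of an integrated time series share one boundary term. Our starting point is the summation by parts behind these last two works. The same matrices also arise when Toeplitz systems are preconditioned by circulants [11], where tight clustering of the eigenvalues is known to fail in two dimensions [12]. To our knowledge, the size of the outliers for power-law fields and their effect on eigenvector overlaps have not been determined.

Here, we give an asymptotically exact theory. We compute the outliers in Section 2 and the resulting overlap in Section 3, recovering all three observations of MG from data without any latent. In Section 4, we plant a true latent and show that the Fourier basis misses it while the cosine basis recovers it. All proofs are in the Supplemental Material.

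## 2 Patches of a stationary image have spiked correlations

We model an infinite image as a centred real random field $\phi$ on $\mathbb Z^2$ with spectral density $S$. For every finitely supported $f$ with $\sum_xf(x)=0$,

$$\mathbb E\Big|\sum_xf(x)\phi(x)\Big|^2=\int_{[-\pi,\pi]^2}|\hat f(\omega)|^2S(\omega)\frac{d\omega}{(2\pi)^2},\qquad \hat f(\omega)=\sum_xf(x)e^{i\omega\cdot x}.$$

We assume that $S$ is even, positive and continuous on the torus away from $0$. At the origin, $S/S_0\to1$, where $S_0$ is positive and continuous on $\mathbb R^2\setminus\{0\}$ and homogeneous of degree $-a$, with $0\le a<4$. Natural images have $a\approx2$ [13]. When $\phi$ is Gaussian, it is a superposition of independent Fourier modes, with no low-rank component.

A sample is the restriction of $\phi$ to the patch $\{0,\dots,w-1\}^2$. Dropping the spatial mean leaves $d=w^2-1$ Fourier coefficients, which we standardise:

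$$X_k=\sum_{x\in\text{patch}}\phi(x)e^{-2\pi ik\cdot x/w},\qquad \sigma_k^2=\mathbb E|X_k|^2,\qquad z_k=X_k/\sigma_k,\qquad \rho=\mathbb E\,zz^*.$$

Given $n$ independent samples, let $\hat\Sigma=\frac1n\sum_\mu z_\mu z_\mu^*$. The linear generative model fitted to them has correlation matrix $\hat\rho_{kl}=\hat\Sigma_{kl}/(\hat\Sigma_{kk}\hat\Sigma_{ll})^{1/2}$, with top unit eigenvector $\hat v$. For two independent data sets,

$$Q^\star=|\langle\hat v^{(0)},\hat v^{(1)}\rangle|.$$

All limits are taken as $w\to\infty$, in probability for random quantities.

### 2.1 Edges and corners create outliers

The relevant features of the patch are its *jumps* and its *twist*,

$$J_1(y)=\phi(w,y)-\phi(0,y),\qquad J_2(x)=\phi(x,w)-\phi(x,0),$$
$$T=\phi(w,w)-\phi(w,0)-\phi(0,w)+\phi(0,0).$$

To describe their effect, we introduce

$$\nu(dp)=|e^{ip_1}-1|^2|e^{ip_2}-1|^2S_0(p)\frac{dp}{(2\pi)^2},\qquad h_1(\xi)=|e^{i\xi}-1|^2S(\xi,0),\qquad e_1=\frac1\pi\int_{\mathbb R}S_0(t,1)\,dt.$$

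We define $h_2$ and $e_2$ by exchanging the coordinates, and we write $\bar b=3-b$ for $b\in\{1,2\}$.

**Theorem 1.** *If $a\le1$, then $\|\rho\|=O(\log^4w)$. If $1<a<4$, then $\lambda_i(\rho)/w^{\chi}\to\theta_i$ for every fixed $i$, where $\theta_1>0$, $\theta_i\downarrow0$, and*

$$\chi=\begin{cases}a-1,&1<a\le2,\\[2pt] 1+\dfrac{(a-2)^2}{a-1},&2\le a\le3,\\[6pt] a/2,&3\le a<4.\end{cases}\tag{1}$$

*(i) Edges. For $1<a\le2$, the $\theta_i$ are the eigenvalues of the compact operator $M=A^{1/2}KA^{1/2}$ on $\ell^2(\{1,2\}\times\mathbb Z)$. Here $A$ is diagonal and*

$$K_{bj,b'j'}=\int\frac{\nu(dp)}{(p_{\bar b}-2\pi j)(p_{\bar b'}-2\pi j')},\qquad A_{bj}=\int_{-\pi}^{\pi}\frac{d\xi/2\pi}{h_b(\xi)+K_{bj,bj}\mathbf 1_{a=2}}.\tag{2}$$

*(ii) Corners. For $2<a<4$, we have $\theta_2=0$ and, with $\kappa=\nu(\mathbb R^2)$,*

$$\theta_1=\frac{\kappa}{(2\pi)^2}\sum_{b=1}^2\int_{-\pi}^{\pi}\int_{\mathbb R}\frac{dt\,d\xi}{h_b(\xi)t^2+e_b|t|^{3-a}\mathbf 1_{a\le3}+\kappa\mathbf 1_{a\ge3}}.\tag{3}$$

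*The principal component $v_{\max}(\rho)^*z/\sqrt{\lambda_1(\rho)}$ is within $o(1)$ in $L^2$ of a linear combination of the jumps in case (i), and of a multiple of $T$ in case (ii).*

The mechanism is easiest to see at $a=2$. A jump between opposite edges has Fourier amplitudes that decay like $1/|k|$, exactly like those of the image. A single number, the average jump, therefore carries a fixed share of the variance of about $w$ coefficients along an axis. For steeper spectra, the twist spreads over a wider band of frequencies, and the principal "latent" becomes a function of four pixels. Note that $\chi=1$ *if and only if* $a=2$.

We write $r$ for the multiplicity of $\theta_1$, so that $r=1$ whenever $a>2$.

### 2.2 The free field has outliers near $w/3$

The standard example with $a=2$ is the lattice free field. We allow for a slight anisotropy $\varepsilon\ge0$:

$$S(\omega)=\frac{1+\varepsilon|e^{i\omega_2}-1|^2}{|e^{i\omega_1}-1|^2+|e^{i\omega_2}-1|^2}.$$

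**Proposition 2.** *For this spectrum, $1/3\le\theta_1<2/5$ and $r\le3$. For all sufficiently small $\varepsilon>0$, we have $r=1$.*

## 3 The rotated overlap rises without any latent

### 3.1 An exact formula for the overlap

The outliers become visible at $n\asymp d/w^\chi$ samples.

**Theorem 3.** *Let $\phi$ be Gaussian, $1<a<4$, and $n/w^{2-\chi}\to\gamma\in(0,\infty]$. Then, for every fixed $i$,*

$$\frac{\lambda_i(\hat\rho)}{w^\chi}\to\theta_i+\frac1\gamma,\qquad Q^\star=\frac{\gamma\theta_1}{1+\gamma\theta_1}\,\Xi+o_P(1),\tag{4}$$

*where the random variable $\Xi\in[0,1]$ satisfies $\mathbb E\,\Xi^2\ge1/r$. In particular, $\Xi=1$ if $r=1$.*

At $a=2$, the control parameter is $\gamma=n/w$, the normalisation that MG use for real images. For the free field, the prefactor in (4) reaches one half between $n=2.5w$ and $n=3w$. The curve is a sigmoid in $\log\gamma$, with no threshold. This shape is known for covariance matrices with finitely many diverging spikes [14, 15]. Here the spikes and their strengths follow from the power spectrum alone.

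### 3.2 The sample complexity does not depend on Gaussianity

Theorem 1 uses only second moments. The location of the rise is universal, too.

**Theorem 4.** *Suppose that $\sup_{w,k}\mathbb E|z_k|^m<\infty$ for every $m$, and that $n\ge w^\epsilon$ for a fixed $\epsilon>0$. If $n=o(d/\|\rho\|)$, then $Q^\star\to0$. If $1<a<4$ and $n\ge w^{2-\chi+\epsilon}$, then $\liminf\mathbb E(Q^\star)^2\ge1/r$.*

### 3.3 Phase randomisation cannot expose a phantom

Randomising the phases makes the law of a patch invariant under cyclic shifts. This symmetry alone suppresses the overlap.

**Proposition 5.** *For any law of patches that is invariant under cyclic shifts, and for which $\hat\rho$ is almost surely defined, $\mathbb E(Q^\star)^2\le n/d$.*

At $n\asymp w$, the control experiment therefore gives $Q^\star\to0$ whatever the original data. It removes the border together with any latent, so it cannot tell them apart.

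## 4 Towards a faithful overlap: the cosine basis

### 4.1 Cosine coefficients carry no boundary term

The cosine transform [16] is the classical remedy for jumps at the border. For $k\in\{0,\dots,w-1\}^2\setminus\{0\}$, we now take

$$X_k=\sum_{x\in\text{patch}}\phi(x)c_k(x),\qquad c_k(x)=\prod_{b=1}^2\cos\frac{\pi k_b(x_b+1/2)}{w},$$

and define $z$, $\rho$ and $Q^\star$ as before.

**Proposition 6.** *In the cosine basis, $\|\rho\|=O(w^{(a-3)_+}\log^4w)$ for $1<a<4$. For $a=2$, the constant $B:=\limsup\|\rho\|$ is finite.*

The first claim of Theorem 4 holds in any basis. At $a=2$, the cosine overlap therefore vanishes throughout $w^\epsilon\le n\ll w^2$.

### 4.2 A true latent is missed in one basis and recovered in the other

We now plant a latent. We draw a template $\phi_0$ once from the law of $\phi$, and generate both data sets as

$$x_\mu=\phi_\mu+\sqrt{\beta/d}\;s_\mu\phi_0,\qquad s_\mu\sim\mathsf N(0,1),$$

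with all variables independent. In either basis, given the template, the coefficients divided by $\sigma_k$ have covariance $\rho+\beta uu^*$. The spike is $u=z(\phi_0)/\sqrt d$, and $\|u\|\to1$.

**Theorem 7.** *Let $\phi$ be Gaussian, $a=2$ and $\beta=o(w)$.*

*(i) In the Fourier basis, if $n/w\to\gamma\in(0,\infty]$, then (4) holds unchanged and $\langle\hat v,u\rangle\to0$.*

*(ii) In either basis, every unit vector $\hat u$ computed from $n$ samples satisfies*
$$\mathbb E|\langle\hat u,u\rangle|^2\le\frac{\beta n}{d+\beta n}+o(1).$$

*(iii) In the cosine basis, if $\beta\to\infty$ and $\beta n/d\to\gamma\in(0,\infty]$, then $Q^\star$ and $\langle\hat v,u\rangle^2$ both converge to the optimal value $\gamma/(1+\gamma)$.*

*(iv) In the cosine basis, let $S$ be even in each coordinate, fix $\beta>B-1$, and let $n/d\to\gamma\in(0,\infty)$. Then $Q^\star$ and $\langle\hat v,u\rangle^2$ both converge to*
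$$\frac{(\beta^2\gamma-1)_+}{\beta(1+\beta\gamma)}.$$

For example, take $r=1$, $\beta=\sqrt w$ and $n=w^{5/4}$. The Fourier overlap tends to one, although no estimator correlates with the latent. More data does not help, since the shared eigenvector remains orthogonal to $u$. On the same data, the cosine overlap measures recovery exactly. Part (iv) is the BBP formula that MG obtain for the spiked Wishart model, now for patches with a power-law spectrum.

## 5 Discussion: agreement and recovery

Two models agree on any structure that their data sets share, and the border of the image is such a structure. For the spectral exponent of natural images, it produces outliers proportional to $w$, a rise of $Q^\star$ at $n\asymp w$, and a vanishing overlap after phase randomisation. These three observations are thus not by themselves evidence of latent recovery. The theory of MG for spiked data is unaffected, and Theorem 7 shows how to carry it over to images.

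We have not run experiments, and we do not claim that real images lack latents. Random patches of ImageNet are close to stationary by construction, whereas aligned faces are not, and they may well have true spikes that compete with the phantoms.

## 6 Concluding perspectives

Our results suggest two direct checks. If the rise of $Q^\star$ on a data set is caused by the border, the leading principal component should be predictable from the border pixels alone, and the rise at $n\asymp w$ should disappear in the cosine basis. On the theoretical side, it remains open to treat weak latents with $\beta\le B-1$, to compute the overlap curve for non-Gaussian fields, and to extend (1) to videos and volumes.

---

# SUPPLEMENTAL MATERIAL

## A Outliers of the correlation matrix: proof of Theorem 1

### A.1 Setting

Implicit constants do not depend on $w$ or on the frequencies. Let $D_w(t)=\sum_{x=0}^{w-1}e^{itx}$. Then $|D_w(t)|\le\min(w,\pi/|t|)$ for $|t|\le\pi$, and $|D_w(t)|\gtrsim w$ for $|t|\le\pi/w$. We write $\xi=2\pi k/w$, and $\langle k\rangle$ for the larger of $1$ and the sup-norm of $k$ modulo $w$.

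Our assumptions give $S\asymp|\omega|^{-a}$. The rescaled density $S_w(p)=w^{-a}S(p/w)\mathbf 1_{[-\pi w,\pi w]^2}(p)$ converges pointwise to $S_0$ and is $\lesssim|p|^{-a}$. Keeping only the box $\|\omega-\xi\|_\infty\le\pi/w$ in the integral for $\sigma_k^2$ gives

$$\sigma_k^2\gtrsim w^{2+a}\langle k\rangle^{-a}.\tag{A1}$$

We identify a family of random variables $V=(V_k)$ with the operator $c\mapsto\sum c_kV_k$ from $\ell^2$ to $L^2(\mathbb P)$, of norm $\|V\|$. Its squared singular values are the eigenvalues of the covariance of $V$. They do not change if the $V_k$ are multiplied by phases. By Weyl's inequality, replacing $V$ by $V'$ moves each singular value by at most $\|V-V'\|$.

**Lemma A.1.** *Let $m\in\{1,2\}$ and $-1\le s<m$, and let $k$ range over $(\frac12\mathbb Z/w\mathbb Z)^m$. Then*

$$\int_{[-\pi,\pi]^m}\Big|\sum_kc_k\prod_{b=1}^mD_w(\omega_b-\xi_b)\Big|^2\frac{d\omega}{|\omega|^{s}}\lesssim w^{m+s+(s-1)_+}(\log w)^{2m}\sum_k|c_k|^2\langle k\rangle^{-s}.$$

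*For $s=0$, the logarithm can be omitted.*

*Proof.* Cut the torus into cubes of side $2\pi/w$ centred at $2\pi l/w$. On cube $l$, we have $|D_w(\omega_b-\xi_b)|\lesssim w/\langle l_b-k_b\rangle$, and the weight $|\omega|^{-s}$ has mass $\lesssim w^{s-m}\langle l\rangle^{-s}$. It therefore suffices to bound the norm of the matrix

$$(\langle k\rangle/\langle l\rangle)^{s/2}\prod_b\langle l_b-k_b\rangle^{-1}$$

by a constant times $w^{(s-1)_+/2}\log^mw$.

Call this matrix $H_s$ when $m=1$. Row and column sums give $\|H_0\|\lesssim\log w$. For $1\le s<2$, the triangle inequality gives, entrywise,

$$H_s\le H_0+\langle l\rangle^{-s/2}\langle l-k\rangle^{s/2-1}.$$

The last term has Frobenius norm $\lesssim w^{(s-1)/2}\log w$. For $0\le s\le1$ we use $H_s\le H_0+H_1$, and for $s<0$ we exchange $k$ and $l$. When $m=2$, the matrix is entrywise at most $H_s\otimes H_0+H_0\otimes H_s$.

For $s=0$, apply Parseval's identity on each coset of the integer lattice. ∎

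For $a\le1$, the lemma with $s=a$ and (A1) give $\|\rho\|\lesssim\log^4w$. From now on, $1<a<4$.

### A.2 Reduction to the jumps

Take $k\in(-w/2,w/2]^2\setminus\{0\}$, and split the frequencies into $\Omega_1=\{|k_1|\ge|k_2|\}$ and its complement $\Omega_2$. We write the formulas for $k=(k_1,j)\in\Omega_1$; those for $\Omega_2$ are symmetric. For $\eta\in\frac{2\pi}w\mathbb Z$, summation by parts reads

$$(1-e^{-i\eta})\sum_{x=0}^{w-1}f(x)e^{-i\eta x}=\sum_{x=0}^{w-1}\big(f(x+1)-f(x)\big)e^{-i\eta(x+1)}-\big(f(w)-f(0)\big).\tag{A2}$$

Applying (A2) in the first coordinate shows that $z_k$ equals $(R_k-Y_{1j})/\tau_k$ up to a phase, where

$$Y_{bj}=w^{-a/2}\sum_{y=0}^{w-1}J_b(y)e^{-2\pi ijy/w},\qquad \tau_k^2=w^{-a}|e^{i\xi_1}-1|^2\sigma_k^2.$$

Up to a phase, $w^{a/2}R_k$ is the Fourier coefficient of the horizontal increments of $\phi$. These have spectral density $\lesssim|\omega|^{2-a}$. Since $\tau_k^2\gtrsim\langle k\rangle^{2-a}$ by (A1), Lemma A.1 with $s=a-2$ gives

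$$\|(R_k/\tau_k)\|^2\lesssim w^{(a-3)_+}\log^4w=o(w^\chi).$$

We may therefore drop $R$. After merging repeated variables, the remaining family has the same non-zero singular values as

$$\big(\sqrt{W_{bj}}\,Y_{bj}\big)_{b,j},\qquad W_{1j}=\sum_{k_1:\,(k_1,j)\in\Omega_1}\tau_k^{-2}.\tag{A3}$$

### A.3 The variances

The functions $y_j(t)=w^{-1}D_w((t-2\pi j)/w)$ are orthonormal in $L^2([-\pi w,\pi w],dt/2\pi)$. The change of variables $p=w\omega$ gives

$$\mathbb E\Big|\sum_jc_jY_{1j}\Big|^2=\int\Big|\sum_jc_jy_j(t)\Big|^2\bar S_w(t)\frac{dt}{2\pi},\qquad \bar S_w(t)=\int|e^{ip_1}-1|^2S_w(p_1,t)\frac{dp_1}{2\pi}\lesssim|t|^{1-a},\tag{A4}$$

$$\tau_k^2=\int\frac{|e^{i\xi_1}-1|^2}{|e^{i(p_1/w-\xi_1)}-1|^2}\,|e^{ip_1}-1|^2\,|y_j(p_2)|^2\,S_w(p)\frac{dp}{(2\pi)^2}.\tag{A5}$$

**Lemma A.2.** *Let $k=(k_1,j)\in\Omega_1$ and $v=2\pi j$.*

*(i) We have $\tau_k^2\gtrsim|k_1|^{2-a}+\langle j\rangle^{1-a}+\langle j\rangle^{-2}$.*

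*(ii) If $\xi_1\to\xi\in(-\pi,\pi)\setminus\{0\}$ and $j=o(w)$, then $\tau_k^2\sim w^{2-a}h_1(\xi)+\mathbb E|Y_{1j}|^2$.*

*(iii) If $a>2$, $|j|\to\infty$ and $j=o(w)$, then $\mathbb E|Y_{1j}|^2\sim e_1|v|^{1-a}+\kappa v^{-2}$.*

*Proof.* (i) The first term comes from (A1). The fraction in (A5) is $\gtrsim1$ when $|p_1|\le2\pi|k_1|$. The region $|p_1|\le2\pi\langle j\rangle$, $|p_2-v|\le\pi$ then gives the second term, and the region $p\in[1,2]^2$ gives the third.

(ii) Fix $0<\epsilon<|\xi|/2$ and split (A5) at $|p_1|=\epsilon w$. The function $S\mathbf 1_{|\omega_1|>\epsilon}$ is bounded, and it is continuous at $(\xi,0)$. By Fejér's theorem, the outer part is $w^{2-a}(h_1(\xi)+o(1))$. On the inner part the fraction is $1+O(\epsilon/|\xi|)$, so this part equals

$$(1+O(\epsilon/|\xi|))\big(\mathbb E|Y_{1j}|^2-O_\epsilon(w^{1-a})\big).$$

Now let $w\to\infty$, and then $\epsilon\to0$.

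(iii) If $|t|\to\infty$ and $t=o(w)$, then

$$|t|^{a-1}\bar S_w(t)=\int|e^{is|t|}-1|^2S_{w/|t|}(s,\operatorname{sign}t)\frac{ds}{2\pi}\to e_1,$$

by dominated convergence and the Riemann–Lebesgue lemma. We split (A4) into three regions, using $|y_j(t)|\lesssim1/|t-v|$.

- On $|t-v|\le\epsilon|v|$, the measure $|y_j|^2dt/2\pi$ has mass $1-o(1)$. This region contributes $(1+O(\epsilon)+o(1))\,e_1|v|^{1-a}$.
- On $|t|\le\epsilon|v|$, we have $|y_j(t)|^2=(1+O(\epsilon)+o(1))|e^{it}-1|^2/v^2$. By dominated convergence, this region contributes $(1+O(\epsilon)+o(1))\,\kappa/v^2$.
- The rest contributes $\lesssim(\epsilon v)^{-2}\int_{|t|>\epsilon|v|}|t|^{1-a}dt=O_\epsilon(|v|^{-a})$, which is negligible. ∎

### A.4 The edge regime $1<a\le2$

For fixed $j$, the function $y_j(t)$ converges to $(e^{it}-1)/(i(t-2\pi j))$. The function $\min(1,p_1^2)(1+p_2^2)^{-1}|p|^{-a}$ is integrable, so dominated convergence gives $\mathbb E\,Y_{bj}\overline{Y_{b'j'}}\to K_{bj,b'j'}$.

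Next, $w^{1-a}W_{1j}$ is a Riemann sum of $(w^{a-2}\tau_k^2)^{-1}$ over $\xi_1$. By Lemma A.2(i), the summand is dominated by a multiple of the integrable function $|\xi_1|^{a-2}$. Hence $W_{bj}\lesssim w^{a-1}$ uniformly in $j$, and part (ii) gives $w^{1-a}W_{bj}\to A_{bj}$.

It remains to control large $j$. Let $c$ be a unit vector supported on $|j|>L$. For $|t|\le\sqrt L$ we have $|y_j(t)|\lesssim1/|j|$, so $|\sum c_jy_j(t)|^2\lesssim1/L$. Moreover, $\bar S_w\lesssim\int\min(1,p_1^2)|p_1|^{-a}dp_1<\infty$. Splitting (A4) at $|t|=\sqrt L$ therefore gives

$$\|(Y_{bj})_{|j|>L}\|^2\lesssim L^{-1/2}+L^{(1-a)/2},$$

uniformly in $w$. The same bound passes to $K$, so $M$ is compact, and it is clearly non-zero. We truncate (A3) to $|j|\le L$, let $w\to\infty$, and then let $L\to\infty$. This proves (i).

### A.5 The corner regime $2<a<4$

Applying (A2) once more, now to the jumps, gives for $j\ne0$

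$$Y_{bj}=U_{bj}-\frac{\tilde T}{w(1-e^{-2\pi ij/w})},\qquad \tilde T=w^{1-a/2}T.$$

The same $T$ appears for both values of $b$, and $\mathbb E\tilde T^2\to\kappa$ by dominated convergence. The term $U_{bj}$ comes from the increments of $J_b$, whose spectral density is $\lesssim|\omega|^{3-a}$. Lemma A.1 with $m=1$ and $s=a-3$ gives

$$\mathbb E\Big|\sum_jc_jU_{bj}\Big|^2\lesssim\log^2w\sum_j|c_j|^2|j|^{1-a}.$$

By Lemma A.2(i), $W_{bj}\lesssim w\langle j\rangle^{a-1}$. Hence the $U_{bj}$ contribute a family of squared norm $O(w\log^2w)$ to (A3). The terms $j=0$ contribute $O(w)$, since the dominating function of A.4 shows that $\mathbb E|Y_{b0}|^2\lesssim1$. Both are negligible because $\chi>1$. What remains has rank one, with eigenvalue

$$\mathbb E\tilde T^2\sum_{b}\ \sum_{k\in\Omega_b,\ j\ne0}\frac1{w^2|1-e^{-2\pi ij/w}|^2\,\tau_k^2}.\tag{A6}$$

Define $N$ by $N^2w^{2-a}=N^{(3-a)_+}$, so that $1\ll N\ll w$. We write the inner sum as $wN/(2\pi)^2$ times an integral over $(\xi,t)$, where $k_b$ and $j$ are obtained by rounding $w\xi/2\pi$ and $Nt/2\pi$ away from zero.

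By Lemma A.2(ii) and (iii), the denominator in (A6) divided by $N^{(3-a)_+}$ converges almost everywhere to the denominator in (3). By part (i), it is $\gtrsim t^2+|t|^{(3-a)_+}$, whose reciprocal is integrable. Dominated convergence shows that (A6) is asymptotic to $\theta_1wN^{1-(3-a)_+}=\theta_1w^\chi$. This proves (ii).

In both regimes, we have written $z$ as a family in the span of the jumps, respectively of $T$, plus a family of norm $o(\sqrt{\lambda_1(\rho)})$. This gives the claim about the principal component. ∎

## B The free field: proof of Proposition 2

**Real-space form.** First let $\varepsilon=0$. Then $S_0=|p|^{-2}$ and $h_b=1$, so $A_{bj}=1/(1+K_{bj,bj})\le1$. Against measures of total mass zero, $|p|^{-2}$ is the Fourier transform of $-\frac1{2\pi}\log|x|$. Hence $K$ represents, in the Fourier basis of $L^2[0,1]\oplus L^2[0,1]$, the operator with diagonal blocks $K_0$ and off-diagonal blocks $K_\times$ given by

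$$K_0(x,y)=\frac{\ell(x-y)}{2\pi},\qquad K_\times(x,y)=\int_{1-x}^x\int_{1-y}^y\frac{st\,dt\,ds}{\pi(s^2+t^2)^2},\qquad \ell(t)=\log(1+t^{-2}).$$

Since $K_{b0,b0}=\frac1\pi\int_0^1(1-t)\ell(t)\,dt=\frac12$, we have $M_{b0,b0}=\frac13$ and $\theta_1\ge\frac13$.

**Symmetry sectors.** Call a function even or odd according to its parity about $1/2$. Both $K$ and $A$ preserve the spaces $E_1=\{(f,0)\}$ and $E_2=\{(0,f)\}$ with $f$ even, on which $K$ acts as $K_0$. They also preserve $O_\pm=\{(f,\pm f)\}$ with $f$ odd, on which $K$ acts as $K_0\pm K_\times$.

Let $f$ have mean zero, and let $F(y)=\int_0^yf$. The Fourier transform of $\ell/2\pi$ is $(1-e^{-|t|})/|t|\le1/|t|$, so $\langle f,K_0f\rangle\le\|f\|\|F\|$. Wirtinger's inequality bounds $\|F\|/\|f\|$ by $1/\pi$ in general, by $1/(2\pi)$ if $f$ is even, and by $1/(3\pi)$ if $f$ is odd and $F\perp\sin\pi y$. For real odd $f$, integration by parts gives

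$$\langle f,K_\times f\rangle=\frac4\pi\iint\frac{xyF(x)F(y)}{(x^2+y^2)^2}\,dx\,dy\ge0,$$

because $(x^2+y^2)^{-2}=\int_0^\infty te^{-tx^2}e^{-ty^2}dt$. Together with $K\succeq0$, this gives $0\preceq K_\times\preceq K_0$ on odd functions.

Consequently, $K$ has no eigenvalue above $1/\pi$ on $O_-$, and at most one on each of $E_1$, $E_2$ and $O_+$. Since $A\le1$, the same holds for $M$. As $1/\pi<1/3$, we get $r\le3$.

**Upper bound.** Let $\Psi(t)=\int_0^t\ell=t\ell(t)+2\arctan t$. The function $K_0\mathbf 1=(\Psi(y)+\Psi(1-y))/2\pi$ is concave and even, so it lies in $[0.36,0.56]$ and has variance at most $0.01$. Splitting $E_b$ into the constants and their complement, the top eigenvalue of $M$ on $E_b$ is at most

$$\frac13+\frac{(2/3)\cdot0.01}{1/3-1/(2\pi)}<0.38.$$

On $O_+$, the operator $K_0+K_\times$ has a non-negative kernel when folded onto $[\frac12,1]$. For $f(y)=y-\frac12$, direct integration gives

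$$2\pi(K_0f)'(y)=\sum_{t=y,\,1-y}\Big[\Psi(t)-\frac{\ell(t)}2\Big],\qquad 2\pi(K_\times f)'(y)=\sum_{t=y,\,1-y}\Big[\arctan\frac1t-t\ell(t)\Big].$$

The two brackets add up to the concave function $\frac\pi2+\arctan t-\frac12\ell(t)$. The derivative of $(K_0+K_\times)f$ is thus largest at $y=\frac12$, where it equals $\frac12+\frac1\pi(\arctan\frac12-\frac12\log5)<0.392$. Hence $(K_0+K_\times)f\le0.392f$ on $[\frac12,1]$, and Schur's test gives $\theta_1<2/5$.

**Anisotropy.** The operator $M$ has the same non-zero spectrum as $K^{1/2}AK^{1/2}$. Taking $\varepsilon>0$ leaves $K$ and the $A_{1j}$ unchanged, and strictly lowers each $A_{2j}$ by $O(\varepsilon)$. All the bounds above persist, and $E_1$, $E_2$ and $O_+\oplus O_-$ remain invariant.

Let $\theta_E$ be the top eigenvalue on $E_1$, which does not depend on $\varepsilon$. If the top eigenvalue on $O_+$ exceeds $\theta_E$ at $\varepsilon=0$, then it is simple, and it stays simple for small $\varepsilon$. Otherwise, suppose that for some $\varepsilon>0$ an eigenvector $f$ in $E_2$ or in $O_+\oplus O_-$ still attains $\theta_E$. Then $f$ also attains it at $\varepsilon=0$, so it lies in $E_2$ or $O_+$, and the second component of $K^{1/2}f$ vanishes. This forces $K^{1/2}f=0$, a contradiction. Hence $r=1$. ∎

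## C From outliers to overlaps

### C.1 Gaussian data: proof of Theorem 3

Since $X_{-k}=\overline{X_k}$, a fixed unitary map makes the vector of Fourier coefficients real. We use this identification whenever we diagonalise a covariance. The next lemma adapts the Gram-matrix argument of [14, 15] to infinitely many spikes and to correlation matrices.

**Lemma C.1.** *Consider $n$ centred Gaussian samples whose covariance $\Sigma$ has eigenvalues $\lambda_i$ and satisfies $\max_k|\Sigma_{kk}-1|\to0$. Suppose that $\lambda_i/\Lambda\to\theta_i$, where $\theta_1=\dots=\theta_r>\theta_{r+1}$ and $\theta_i\downarrow0$. Let $n/\log d\to\infty$ and $n\Lambda/d\to\gamma\in(0,\infty]$, and let $\Pi$ project on the top $r$ eigenvectors of $\Sigma$. Then, for every unit vector $y$ independent of the samples,*

$$\frac{\lambda_i(\hat\rho)}\Lambda\to\theta_i+\frac1\gamma,\qquad \|\Pi\hat v\|^2\to\frac{\theta_1}{\theta_1+1/\gamma},\qquad \langle\hat v,(I-\Pi)y\rangle\to0.$$

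*Proof.* Bernstein's inequality and a union bound give $\max_k|\hat\Sigma_{kk}-1|\to0$, so

$$\|\hat\rho-\hat\Sigma\|=o_P(\|\hat\Sigma\|).\tag{C1}$$

In the eigenbasis of $\Sigma$, write $\hat\Sigma=ZZ^\top$, where $Z$ has rows $\sqrt{\lambda_i/n}\,g_i^\top$ with independent $g_i\sim\mathsf N(0,I_n)$. Its non-zero spectrum is that of $G=Z^\top Z=\frac1n\sum_i\lambda_ig_ig_i^\top$. Bernstein's inequality on a $\frac14$-net of the sphere in $\mathbb R^n$ shows that, with probability at least $1-2e^{-n}$,

$$\Big\|\frac1n\sum_{i>L}\lambda_i(g_ig_i^\top-I_n)\Big\|\lesssim\sqrt{\lambda_{L+1}d/n}+\lambda_{L+1}.$$

For fixed $L$, the vectors $g_i/\sqrt n$ with $i\le L$ are asymptotically orthonormal, and $\sum_{i>L}\lambda_i/(n\Lambda)\to1/\gamma$. Thus

$$G/\Lambda=\gamma^{-1}I_n+\sum_{i\le L}\theta_i\,g_ig_i^\top/n+\mathcal E_L,$$

where $\|\mathcal E_L\|\to0$ when $w\to\infty$ and then $L\to\infty$. With (C1), this gives the eigenvalues. By the Davis–Kahan theorem, the top $r$-dimensional eigenspace of $G$ approaches the span of $g_1,\dots,g_r$.

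Let $\hat\Pi$ project on the top $r$ eigenvectors of $\hat\Sigma$. By (C1) and the spectral gap, $\|\hat v-\hat\Pi\hat v\|\to0$. A unit vector in the range of $\hat\Pi$ has the form $Zf$, with $f$ in the top eigenspace of $G$ and $\Lambda\|f\|^2\to(\theta_1+1/\gamma)^{-1}$. Its $i$th coordinate is $\sqrt{\lambda_i/n}\,\langle g_i,f\rangle$. This gives the second limit, and it shows that $\hat\Pi_{ii}\to0$ for each fixed $i>r$.

For $i>L$, the inequality $\hat\Pi\preceq\hat\Sigma/\lambda_r(\hat\Sigma)$ gives

$$\mathbb E\hat\Pi_{ii}\le\mathbb P\big(\lambda_r(\hat\Sigma)<\theta_1\Lambda/2\big)+2\lambda_{L+1}/(\theta_1\Lambda).$$

Hence $\max_{i>r}\mathbb E\hat\Pi_{ii}\to0$. The sign flips $g_i\to-g_i$ show that $\mathbb E\hat\Pi$ is diagonal, so

$$\mathbb E\|\hat\Pi(I-\Pi)y\|^2\le\max_{i>r}\mathbb E\hat\Pi_{ii}.\tag{C2}$$

This proves the third limit. ∎

We apply the lemma with $\Sigma=\rho$, $\Lambda=w^\chi$ and $y=\hat v^{(1)}$. It gives (4) with $\Xi=|\langle o^{(0)},o^{(1)}\rangle|$, where $o=\Pi\hat v/\|\Pi\hat v\|$. The two vectors $o$ are i.i.d. unit vectors in a space of dimension $r$, so $\mathbb E\,\Xi^2=\|\mathbb E\,oo^*\|_F^2\ge1/r$. ∎

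### C.2 General data: proofs of Proposition 5 and Theorem 4

The matrix $\hat\rho$ has trace $d$ and rank at most $n$, so $\lambda_1(\hat\rho)\ge d/n$. With $y=\hat v^{(1)}$, it follows that

$$(Q^\star)^2\le\frac nd\;y^*\hat\rho^{(0)}y.\tag{C3}$$

Shifting all samples cyclically by $x$ multiplies $\hat\rho_{kl}$ by $e^{2\pi i(k-l)\cdot x/w}$. If the law is invariant under these shifts, then $\mathbb E\hat\rho=I$, and (C3) proves Proposition 5.

For Theorem 4, we use Rudelson's inequality in the form of [17, Theorem 5.48]. For i.i.d. vectors with second moment $\rho$,

$$\mathbb E\|\hat\Sigma-\rho\|\lesssim\sqrt{\|\rho\|\,t}+t,\qquad t=\frac{\log d}n\,\mathbb E\max_{\mu\le n}\|z_\mu\|^2.$$

The moment assumption gives $t=O_m(d\,n^{1/m-1}\log d)$ for every $m$. Since $n\ge w^\epsilon$, Rosenthal's inequality and a union bound give $\max_k|\hat\Sigma_{kk}-1|=O_P(n^{-1/3})$. Therefore

$$y^*\hat\rho y\le2y^*\hat\Sigma y+O_P(n^{-2/3})\|\hat\Sigma\|=O_P(\|\rho\|+t\,n^{-2/3}).$$

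By (C3), $(Q^\star)^2=O_P(n\|\rho\|/d+n^{1/m-2/3}\log d)$. This proves the first claim, in any basis.

If $n\ge w^{2-\chi+\epsilon}$, then $t=o(\|\rho\|)$ for $m$ large, so $\|\hat\rho-\rho\|=o_P(\|\rho\|)$. Theorem 1 and the Davis–Kahan theorem give $\|\Pi\hat v\|\to1$, and we conclude as in C.1. ∎

## D The cosine basis and the planted latent

### D.1 Proof of Proposition 6

Let $\eta=\pi k_b/w$. The function $\sum_{x=0}^{w-1}\cos(\eta(x+\frac12))e^{i\omega(x+1/2)}$ has real part at least $w/2$ at $\omega=\eta$, and its derivative has modulus at most $w^2/2$. Hence $|\hat c_k|\ge w^2/16$ on a box of side $1/w$ around $\pi k/w$, and $\sigma_k^2\gtrsim w^{2+a}|k|^{-a}$.

For $k_1\ge k_2$, summation by parts leaves no boundary term:

$$X_k=\frac{-1}{2\sin(\pi k_1/2w)}\sum_{x\in\text{patch}}\big(\phi(x_1+1,x_2)-\phi(x)\big)\,t_k(x),\tag{D1}$$

where $t_k(x)=\sin\frac{\pi k_1(x_1+1)}w\cos\frac{\pi k_2(x_2+1/2)}w$. The case $k_2>k_1$ is symmetric.

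Each $t_k$ is a combination of four exponentials with the half-integer frequencies $(\pm k_1/2,\pm k_2/2)$. After division by $\sigma_k$, the squared prefactor in (D1) is $\lesssim w^{-a}|k|^{a-2}$. Lemma A.1 with $s=a-2$ now gives both claims. ∎

### D.2 Proof of Theorem 7 (i)–(iii)

In both bases, $u$ is Gaussian with covariance $\rho/d$, and $\|\rho\|=O(w)$. Thus $\mathbb E\|u\|^2=1$ and $\operatorname{Var}\|u\|^2\le2\|\rho\|/d\to0$. Moreover, $\beta\max_k|u_k|^2=O_P(\beta\log d/d)\to0$. We can therefore apply Lemma C.1 to $\Sigma=\rho+\beta uu^*$, conditionally on $u$.

(i) Here $\|\Sigma-\rho\|=o_P(w)$. The limits $\theta_i$ are unchanged, and $\Pi$ is within $o_P(1)$ of the corresponding projector $\Pi_0$ of $\rho$. Since $\mathbb E\|\Pi_0u\|^2\le r\|\rho\|/d\to0$, the third limit of the lemma gives $\langle\hat v,u\rangle\to0$.

(ii) Reveal $s=(s_\mu)$ to the estimator. The posterior of $u$ is then Gaussian with covariance $\rho/(d+\beta\|s\|^2)$. Its mean $\bar u$ satisfies $\mathbb E[\|\bar u\|^2\mid s]=\beta\|s\|^2/(d+\beta\|s\|^2)$. By Jensen's inequality,

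$$\mathbb E|\langle\hat u,u\rangle|^2\le\mathbb E\|\bar u\|^2+\frac{\|\rho\|}d\le\frac{\beta n}{d+\beta n}+o(1).$$

(iii) By Proposition 6, $\|\Sigma/\beta-uu^\top\|\to0$. Apply Lemma C.1 with $\Lambda=\beta$, $\theta_1=1$ and $\theta_2=0$. ∎

### D.3 Proof of Theorem 7 (iv)

**The bulk is white.** We first show that $\|\rho-I\|_1=o(d)$ in trace norm. Write $\rho[P]$ for the matrix obtained by replacing $S$ by $P$ while keeping the $\sigma_k$. Fix $\epsilon>0$. By uniformly approximating a truncation of $S$, we find a trigonometric polynomial $P$, even in each coordinate, with $|S-P|\le\epsilon S+S\mathbf 1_{|\omega|\le\epsilon}$.

By (D1), $|\hat c_k|^2S/\sigma_k^2\lesssim|\hat t_k|^2/w^2$. Within each of the two cones of frequencies the $t_k$ are orthogonal, so Bessel's inequality gives $\sum_k|\hat t_k(\omega)|^2\lesssim w^4$. Therefore

$$\|\rho[S-P]\|_1\le\operatorname{tr}\rho[|S-P|]\lesssim\epsilon d.$$

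Extended to $\mathbb Z^2$, the $c_k$ are eigenfunctions of the convolution with symbol $P$. The Toeplitz matrix of $P$ on the patch thus agrees, outside $O_P(w)$ rows near the border, with a matrix that is diagonal in the cosine basis. (In this paragraph, $O_P$ denotes a constant depending on the polynomial $P$.) Both matrices have norm at most $\|P\|_\infty$, and $\|c_k\|\lesssim\sigma_k$. Hence $\rho[P]$ is within $O_P(w)$ of a diagonal matrix in trace norm. Since $\rho$ has unit diagonal and $\epsilon$ is arbitrary, the claim follows.

It implies $\mathbb E\|(\rho-I)u\|^2\to0$, and so $\Sigma u=(1+\beta)u+o_P(1)$. By interlacing, $\lambda_2(\Sigma)\le B+o(1)$, and $B<1+\beta$. Therefore $\lambda_1(\Sigma)\to1+\beta$, the top eigenvector is $\pm u+o_P(1)$, and the spectral distribution of $\Sigma$ tends to $\delta_1$. From here on we condition on $u$ and follow the usual resolvent argument, in the notation of C.1.

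**Spectral measures.** Let

$$\psi(t)=t+\frac t{\gamma(t-1)},\qquad t_c=1+\gamma^{-1/2},\qquad \lambda_+=\psi(t_c).$$

By the Marchenko–Pastur theorem [18], the spectrum of $G$ has a limit with right edge $\lambda_+$. Its Stieltjes transform $\mathfrak s(\zeta)=\lim\frac1n\operatorname{tr}(\zeta-G)^{-1}$ satisfies $\mathfrak s(\psi(t))=1/t$ for $t>t_c$.

Let $G_{-i}$ be $G$ without its $i$th term. For any sequence of indices with $\lambda_i\to\lambda$, the Schur complement formula gives, for $\operatorname{Im}\zeta>0$,

$$\big[(\zeta-\hat\Sigma)^{-1}\big]_{ii}=\frac1{\zeta\big(1-\frac{\lambda_i}ng_i^\top(\zeta-G_{-i})^{-1}g_i\big)}\to\frac1{\zeta(1-\lambda\mathfrak s(\zeta))}.$$

The spectral measure of $\hat\Sigma$ in direction $i$ therefore converges to a measure $\mu_\lambda$. If $\lambda\le t_c$, then $\mu_\lambda$ has no mass on $[\lambda_+,\infty)$; at the endpoint this uses $\psi'(t_c)=0$. If $\lambda>t_c$, its only mass there is an atom at $\psi(\lambda)$, of weight $\lambda\psi'(\lambda)/\psi(\lambda)$. For $\lambda=1+\beta$, this weight is the value $\delta^2$ displayed in (iv).

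**Below the threshold.** Let $1+\beta\le t_c$. Choose $\epsilon_w\to0$ so slowly that $\|\hat\rho-\hat\Sigma\|=o_P(\epsilon_w)$ and that $\lambda_1(\hat\Sigma)\ge\lambda_+-\epsilon_w$ with probability tending to one. Let $\hat\Pi$ be the spectral projector of $\hat\Sigma$ on $[\lambda_+-2\epsilon_w,\infty)$. Then $\|\hat v-\hat\Pi\hat v\|\to0$.

Passing to subsequences along which $\lambda_i$ converges shows that $\max_i\mathbb E\hat\Pi_{ii}\to0$. As in (C2), $\hat v$ is then asymptotically orthogonal to every independent unit vector, so both overlaps vanish.

**Above the threshold.** Let $1+\beta>t_c$, and choose $B'$ and $t$ with $\max(B,t_c)<B'<t<1+\beta$. We use the following fact [18, Chapter 6]. Suppose that a Gaussian population spectrum takes finitely many fixed values, in fixed positive proportions $H$. Then the top sample eigenvalue converges to the minimum, over $t'$ above the support of $H$, of

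$$t'+\gamma^{-1}\int\frac{t'\lambda}{t'-\lambda}\,H(d\lambda).$$

For every small $\epsilon>0$, the matrix $G_{-1}$ is eventually dominated by such a Gram matrix with $H=(1-\epsilon)\delta_{1+\epsilon}+\epsilon\delta_{B'}$. Taking $t'=t$ and letting $\epsilon\to0$ gives

$$\lambda_2(\hat\Sigma)\le\|G_{-1}\|\le\psi(t)+o_P(1).$$

Let $\hat\Pi$ be the spectral projector of $\hat\Sigma$ above a fixed level strictly between $\psi(t)$ and $\psi(1+\beta)$. The spectral measures give $\hat\Pi_{11}\to\delta^2>0$ and $\max_{i\ge2}\mathbb E\hat\Pi_{ii}\to0$. With probability tending to one, $\hat\Pi$ thus has rank one, and its eigenvalue is separated from the rest of the spectrum. By (C1), $\|\hat v\hat v^\top-\hat\Pi\|\to0$. Hence $\langle\hat v,u\rangle^2\to\delta^2$, and (C2) gives $Q^\star\to\delta^2$. ∎
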